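# A short proof that curved decision boundaries admit universal perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Moosavi-Dezfooli, Fawzi, Fawzi, Frossard and Soatto showed that one small vector changes the label of most datapoints whenever the decision boundary is positively curved along most directions of a common subspace. Their proof quotes concentration of measure on the sphere, splits the failure event at an auxiliary threshold, and solves for the radius. We prove the same theorem, with the same constants, by a single comparison of volumes. For every curved direction $v$ that fails to fool a given datapoint, the segment from $v/2$ to $v$ lies in one small ball, so few directions can fail. The proof quotes no concentration inequality and has no case distinction. A volume comparison also proves their companion theorem for flat boundaries.

## I. Introduction

The label that a deep network assigns to an image can be changed by a very small perturbation [1], and the same perturbation can work for most images at once [2]. Moosavi-Dezfooli et al. [3] traced this phenomenon to the geometry of the decision boundary. Their main theorem assumes curvature at least $\kappa$ along all but a fraction $\beta$ of the directions in an $m$-dimensional subspace. It produces a vector of norm at most

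$$
\rho=\sqrt{\frac{2\log(2/\delta)}{m}}\;\kappa^{-1}+\kappa^{-1/2} \tag{1}
$$

that fools at least a fraction $1-\delta-\beta$ of the data. How much high-dimensional geometry does this result require? We show that two facts are enough: a ball is convex, and volume scales as the $m$th power of length.

Our contributions are the following.

- For the *curved* model, we give a short, self-contained proof of the main theorem of [3], with the radius (1) and the rate $1-\delta-\beta$ unchanged. The whole proof is in Appendix B. It also supplies a bound on $\kappa$ that the original argument uses without justification.
- For the *flat* model, we replace the random projection lemma used in [3] by the determinant of a diagonal matrix, again with unchanged constants.
- We show that the curved theorem implies the spherical cap estimate quoted in its original proof. That quotation therefore carries the analytic content of the theorem.

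The proof in [3] is the only earlier proof of the main theorem that we know. Later work has studied curved directions empirically [4], and low-dimensional perturbations under other hypotheses [5]. From [3] we keep the choice of a uniformly random direction, the averaging over the data, and the lower bound on the quadratic form. Bounding a spherical cap by enclosing its cone in a ball is a classical device, found in Ball [6, Lemma 2.2]. Tkocz [7] covers the full range of caps with two different enclosing balls. Our modification is to discard the inner half of each ray, after which one ball suffices. We have not seen this truncation elsewhere, although it is elementary enough to be folklore. For the flat model, [3] uses a lemma from [8] that rests on [9]. Our replacement encloses a slab of the ball in an ellipsoid, a familiar step from the ellipsoid method [10].

## II. Definitions and notations

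Let $f:\mathbb R^d\to\mathbb R^L$ be a classifier with measurable label map $\hat k(x)=\arg\max_k f_k(x)$, and let $\mu$ be the data distribution. A vector $w$ *fools* $x$ if $\hat k(x+w)\ne\hat k(x)$. Norms are Euclidean, and $B(\rho)$ is the closed ball of radius $\rho$ about the origin. We write $r(x)$ for the minimal adversarial perturbation, which joins $x$ to the nearest point of the decision boundary. As in all the theorems of [3], $\|r(x)\|=1$.

Throughout, $\mathcal S$ is a subspace of dimension $m\ge1$, and $P_{\mathcal S}$ is the orthogonal projection onto it. Its unit sphere $\mathbb S$ carries the uniform probability measure $\sigma$.

**Volume.** Normalize Lebesgue measure on $\mathcal S$ so that the unit ball has volume $1$. A ball of radius $R$ then has volume $R^m$. By the definition of $\sigma$, the cone $\{sv:\ v\in A,\ 0\le s\le1\}$ over a measurable set $A\subseteq\mathbb S$ has volume $\sigma(A)$.

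**Averaging.** Suppose that, for almost every $x$, the directions that fail on $x$ have $\sigma$-measure at most $p$. By Fubini's theorem, some direction then fails on a set of $\mu$-measure at most $p$.

## III. Universal directions for classifiers with flat decision boundaries

We begin with the easier model, on which the next section does not depend. The flat model of [3] is the condition

$$
\mathscr L_s(x,\rho):\qquad \forall w\in B(\rho),\quad |r(x)^Tw|\ge\|r(x)\|^2\ \Longrightarrow\ w\text{ or }-w\text{ fools }x .
$$

**Theorem 1** ([3, Theorem 1]). *Fix $0\le\xi<1$ and $\delta>0$, and put $\rho=\frac{\sqrt{em}}{\delta(1-\xi)}$. Suppose that $\mu$-almost every $x$ satisfies $\mathscr L_s(x,\rho)$ and $\|P_{\mathcal S}r(x)\|\ge1-\xi$. Then some $w\in B(\rho)$ satisfies*

$$
\mathbb P_{x\sim\mu}(w\text{ or }-w\text{ fools }x)\ge1-\delta .
$$

The proof is in Appendix A. The failing directions lie in a thin slab, so their cone can be stretched by a linear map of determinant at least $1/\delta$ and still fit in the unit ball.

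## IV. Universal perturbations for classifiers with curved decision boundaries

Write $r=r(x)$ and $z=x+r$. Near $z$, the boundary is described to second order by a symmetric matrix $H_z$ and a number $\alpha_x>0$. The curved model is the condition

$$
\mathscr Q(x,\rho):\qquad \forall w\in B(\rho),\quad (w-r)^TH_z(w-r)+\alpha_x\,r^T(w-r)\ge0\ \Longrightarrow\ w\text{ fools }x .
$$

In [3], $H_z$ is the Hessian at $z$ of the function $F=f_i-f_j$ that defines the boundary, and $\alpha_x=\|\nabla F(z)\|/\|r\|$. We allow any symmetric $H_z$ and any $\alpha_x>0$. This covers their choice, and also the one with Taylor's factor $\frac12$.

Call $v\in\mathbb S$ *$\kappa$-curved at $x$* if

$$
\alpha_x^{-1}\,y^TH_zy\ge\kappa\|y\|^2\qquad\text{for all }y\in\operatorname{span}(r,v).
$$

This is the curvature condition of [3], written without choosing a basis of the span.

**Theorem 2** ([3, Theorem 2]). *Fix $\kappa>0$, $0<\delta<1$ and $\beta\ge0$, and define $\rho$ by (1). Suppose that $\mu$-almost every $x$ satisfies $\mathscr Q(x,\rho)$ and*

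$$
\sigma\{v\in\mathbb S:\ v\text{ is $\kappa$-curved at }x\}\ge1-\beta .
$$

*Then some $w\in B(\rho)$ satisfies $\mathbb P_{x\sim\mu}(w\text{ fools }x)\ge1-\delta-\beta$.*

For $\delta\ge1$ there is nothing to prove. The proof is in Appendix B, and its idea is as follows. Put $t=\sqrt{2\log(2/\delta)/m}$. The curved directions that fail on $x$ satisfy $a^Tv>t$ for a fixed vector $a$ of norm at most $1$. Such a $v$ is within $\sqrt{1-t^2}$ of the point $ta$, and $v/2$ is within $\frac12$ of that point. The segments $[v/2,v]$ therefore lie in a ball of volume $\delta/2$, and they make up at least half of the cone over these directions.

**Remark 1.** The displayed definition of $\mathscr Q$ in [3] has "$\le0$", whereas the proof there uses "$\ge0$", as we do. The displayed sign is a misprint. At $w=(1-\eta)r$ the quadratic equals $\eta^2r^TH_zr-\eta\alpha_x$, which is negative for small $\eta>0$. For $\rho\ge1$, the printed condition would thus contradict the minimality of $r$. For $\rho<1$, no vector of $B(\rho)$ fools $x$ at all.

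**Remark 2.** The proof retains the constructive content of [3]: a uniformly random vector of $\rho\mathbb S$ has expected fooling rate at least $1-\delta-\beta$. It also shows that, when $\beta<1$, the hypotheses force $\kappa<1$. This reflects the normalization $\|r\|=1$.

## V. Comparison with earlier proofs

The proof in [3] quotes from [11] the estimate

$$
\sigma\{v\in\mathbb S:\ v_1>t\}\le2e^{-mt^2/2}. \tag{2}
$$

The following converse, proved in Appendix C and not used in either theorem, shows that Theorem 2 contains (2).

**Proposition 1.** *Fix $m\ge 2$, $t>0$ and $0<\delta<1$. Suppose that, for $\beta=0$ and every $\kappa>0$, Theorem 2 holds with the radius $\rho=t\kappa^{-1}+\kappa^{-1/2}$. Then $\sigma\{v:\ v_1>t\}\le\delta$.*

A comparison of proofs should therefore count the proof of (2). That estimate can be obtained by integrating over the sphere (see [12] for sharp forms), or by comparing moments with a Gaussian. The most elementary route we know is that of [6], [7]. The table compares our proof with the argument of [3] completed by that route.

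| Step | [3] completed by [6], [7] | Appendix B |
|---|---|---|
| Radius | Split the failure event at a threshold $\epsilon$, tune $\epsilon$, solve a quadratic for the radius, and bound its root | The inequality $\kappa\rho^2\ge t\rho+1$ |
| $t\le1/\sqrt2$ | A ball of radius $\sqrt{1-t^2}$ | One ball for all $t$ |
| $t>1/\sqrt2$ | A second ball, of radius $1/(2t)$, and the inequality $e^{t^2/2}\le2t$ on $[1/\sqrt2,1]$ | No separate case |
| The bound $\lvert1-2\kappa\rvert\le1$ | Needed to make the tail at most $\delta$, but not proved | The zero vector fools no point |

The second range of $t$ cannot be ignored. For example, $1/\sqrt2<t<1$ when $\delta=0.1$ and $6\le m\le11$. As a cap estimate, ours is weaker than that of [6], [7] by a factor of at most $2$. This is exactly the factor already present in $\log(2/\delta)$, so Theorem 2 loses nothing.

## VI. Conclusions

Both existence theorems of [3] follow, with their original constants, from a comparison of volumes and an average over the data. For flat boundaries, the cone of failing directions fits in a thin ellipsoid. For curved boundaries, the outer halves of the failing curved rays fit in a small ball.

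## Appendix

### A. Proof of Theorem 1

**Theorem 1 (restated).** *Let $\rho=\frac{\sqrt{em}}{\delta(1-\xi)}$. If almost every $x$ satisfies $\mathscr L_s(x,\rho)$ and $\|P_{\mathcal S}r(x)\|\ge1-\xi$, then for some $w\in B(\rho)$, one of $\pm w$ fools $x$ with probability at least $1-\delta$.*

*Proof.* Fix $x$ satisfying the hypotheses, and take orthonormal coordinates in $\mathcal S$ with the first axis along $P_{\mathcal S}r(x)$. Let $A$ be the set of $v\in\mathbb S$ such that neither $\rho v$ nor $-\rho v$ fools $x$. For $v\in A$, the model gives

$$
1>\rho\,|r(x)^Tv|\ge\rho(1-\xi)|v_1|=\sqrt{em}\,|v_1|/\delta .
$$

Let $T$ multiply the first coordinate by $\sqrt e/\delta$ and each other coordinate by $\sqrt{1-1/m}$. For $v\in A$ we have $\|Tv\|^2\le\frac1m+(1-\frac1m)=1$. Thus $T$ maps the cone over $A$ into the unit ball, and $\sigma(A)\det T\le1$.

For $m\ge2$ we have $(1+\frac1{m-1})^{m-1}\le e$, so

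$$
\det T=\frac{\sqrt e}{\delta}\Big(1-\frac1m\Big)^{(m-1)/2}\ge\frac1\delta .
$$

For $m=1$, $\det T=\sqrt e/\delta\ge1/\delta$ as well. Hence $\sigma(A)\le\delta$, and averaging finishes the proof. ∎

### B. Proof of Theorem 2

**Theorem 2 (restated).** *Let $t=\sqrt{2\log(2/\delta)/m}$ and $\rho=t\kappa^{-1}+\kappa^{-1/2}$. Suppose that, for almost every $x$, $\mathscr Q(x,\rho)$ holds and the $\kappa$-curved directions have measure at least $1-\beta$. Then some $w\in B(\rho)$ fools $x$ with probability at least $1-\delta-\beta$.*

*Proof.* Fix $x$ satisfying the hypotheses, and put $r=r(x)$ and $a=(2\kappa-1)P_{\mathcal S}r$. Let $A$ be the set of $\kappa$-curved directions $v\in\mathbb S$ for which $\rho v$ does not fool $x$.

Let $v\in A$ and $s\in\{0,\rho\}$. The vector $sv$ does not fool $x$, so $\mathscr Q(x,\rho)$ and the curvature condition at $y=sv-r$ give

$$
0>\kappa\|sv-r\|^2+r^T(sv-r)=\kappa s^2-s\,a^Tv+\kappa-1 .
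$$

Taking $s=0$ gives $\kappa<1$, and hence $\|a\|\le1$. Taking $s=\rho$ gives $a^Tv>t$, because $\kappa\rho^2=t\rho+\sqrt\kappa\,\rho\ge t\rho+1$. In particular $t<1$, and

$$
\begin{aligned}
\|v-ta\|^2&\le1-2t^2+t^2=1-t^2\le e^{-t^2},\\
\|\tfrac12v-ta\|^2&\le\tfrac14-t^2+t^2=\tfrac14\le e^{-t^2}.
\end{aligned}
$$

By convexity, the ball in $\mathcal S$ with center $ta$ and radius $e^{-t^2/2}$ contains the segment $[v/2,v]$ for every $v\in A$. These segments cover the cone over $A$ except for its half-size copy. Comparing volumes,

$$
\tfrac12\,\sigma(A)\le(1-2^{-m})\,\sigma(A)\le e^{-mt^2/2}=\tfrac12\,\delta .
$$

The directions that are not $\kappa$-curved have measure at most $\beta$. So $\rho v$ fails to fool $x$ for a set of directions $v$ of measure at most $\delta+\beta$. By Fubini's theorem, some $v\in\mathbb S$ satisfies $\mathbb P_{x\sim\mu}(\rho v\text{ fools }x)\ge1-\delta-\beta$. ∎

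### C. Proof of Proposition 1

Take $\mathcal S=\mathbb R^d=\mathbb R^m$ and $0<\kappa<\frac12$, so that $\rho>1$. Choose unit vectors $r_1,r_2,\dots$ whose empirical measures converge weakly to $\sigma$. For each $n$, let $\mu$ be uniform on points $x_1,\dots,x_n$ at mutual distances greater than $2\rho$. Choose a smooth function $F$ with

$$
F(x_i+w)=\kappa\|w-r_i\|^2+r_i^T(w-r_i)\qquad\text{for }w\in B(\rho),
$$

and let the two classes be $\{F<0\}$ and $\{F\ge0\}$.

The $i$th quadratic is negative exactly on the open ball with center $(1-\frac1{2\kappa})r_i$ and radius $\frac1{2\kappa}>1$. This ball contains all of $B(1)$ except $r_i$, so $r(x_i)=r_i$. The hypotheses of Theorem 2 hold with $H_z=\kappa I$ (half the Hessian), $\alpha_x=1$ and $\beta=0$.

By assumption, some vector $-sv_n$, with $0\le s\le\rho$ and $\|v_n\|=1$, fools all but at most $\delta n$ of the points. On the other hand,

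$$
F(x_i-sv_n)=s\big(\kappa s-(1-2\kappa)\,r_i^Tv_n\big)+\kappa-1
$$

is negative whenever

$$
r_i^Tv_n\ge\tau_\kappa:=\frac{\kappa\rho}{1-2\kappa}=\frac{t+\sqrt\kappa}{1-2\kappa}.
$$

So at most $\delta n$ of $r_1,\dots,r_n$ lie in the cap $\{u:\ u^Tv_n\ge\tau_\kappa\}$.

Pass to a subsequence with $v_n\to v$. For $\tau>\tau_\kappa$, the open cap $\{u:\ u^Tv>\tau\}$ is eventually contained in these caps, so weak convergence bounds its measure by $\delta$. By rotation invariance, $\sigma\{u:\ u_1>\tau\}\le\delta$. Letting $\kappa\to0$ and then $\tau\downarrow t$ proves the claim. ∎
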